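# The Pareto Admissible Reference Points of a Convex Problem with Compact Pareto Front Form a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Euclidean reference point method for $k$ convex cost functions that are continuous, bounded from below and coercive. Banholzer and Volkwein studied the reference points on a union $D$ of shifted coordinate planes that lead to Pareto optimal solutions. They showed that these points form a topological simplex if the cost functions are strongly convex and twice continuously differentiable. We ask what the set looks like without these two assumptions, when the Pareto front can branch or fail to be closed. It is shown that the set is a topological manifold with locally flat boundary if the front is closed, and is not even locally compact otherwise. It is a flatly embedded closed $(k-1)$-ball if and only if the front is compact. For compact fronts two consequences are derived. The front is itself a ball if the Pareto optimal points that solve proper subproblems have unique weights, and its local homology at any point is determined by the subproblems which this point solves.

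*Keywords:* Convex multiobjective optimization, Pareto front, Euclidean reference point method, hierarchical structure, cell-like map.

## 1. Introduction

Scalarization methods compute optimal compromises between several cost functions by solving a family of scalar problems. In the Euclidean reference point method (cf. [Wie80]) the parameter is a vector of desired objective values, and the distance to this vector is minimized. Not every reference point produces a Pareto optimal solution. Those that do were called *Pareto admissible* by Banholzer and Volkwein [BV19]. For convex problems they showed that it suffices to use Pareto admissible reference points on the boundary $D$ of a shifted orthant, and that these are determined by the subproblems in which some cost functions are omitted.

The set $\mathcal Z_{opt}\cap D$ of these points is thus the parameter domain of the method, and it depends on the problem. For $k$ strongly convex and twice continuously differentiable cost functions, it is homeomorphic to the simplex of weights of the weighted sum method [BV19, Theorem 4.15]. The proof assigns one reference point to each weight. This fails already for linear problems, where a weight can have many solutions and the Pareto front can be a tree. We therefore ask:

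*Which topological spaces occur as $\mathcal Z_{opt}\cap D$? In particular, does this set inherit the singularities of the Pareto front?*

Under the standing assumption of [BV19] (Assumption 1 below), and for every $k\ge2$, we prove the following.

(i) If the Pareto front is closed, then $\mathcal Z_{opt}$ and $\mathcal Z_{opt}\cap D$ are manifolds with locally flat boundary. Otherwise neither set is locally compact.

(ii) If the Pareto front is compact, and only then, there is a homeomorphism from $D$ to $\mathbb R^{k-1}$ that maps $\mathcal Z_{opt}\cap D$ onto the closed unit ball.

Hence the method parametrizes every compact convex Pareto front by a ball, however singular the front is.

Earlier work on the topology of convex problems concerns the Pareto set and the Pareto front. Peleg [Pel72] proved that the efficient set of a closed convex set is contractible, and a retract of a convex set if it is closed. Luc [Luc85] obtained a simplex for two objectives and contractibility for more. For unconstrained, smooth and strongly convex problems, the Pareto set and front are simplices under a rank condition [HHI+20]. Without smoothness and the rank condition they are continuous images of a simplex [MHI21]. The role of the subproblems as a boundary was studied in [MGGS09, GPD19]. We are not aware of a result that determines the homeomorphism type of $\mathcal Z_{opt}\cap D$ when weighted sum problems have several solutions. Our result also gives a criterion for a compact front to be a ball that needs neither strict convexity nor differentiability (Theorem 5.2).

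The main difficulty is to show that the boundary of $\mathcal Z_{opt}\cap D$ is a manifold. It need not be rectifiable, and local contractibility of its two sides is not enough, as Bing's nonmanifold factor of $\mathbb R^4$ shows [Bin59]. We use induction over the hierarchy of subproblems. In each step a flow in the omitted objectives maps an explicit hypersurface onto the boundary, and this map is corrected by the cell-like approximation theorem. That theorem was applied to shadow boundaries of convex bodies in [Hor09].

The article is organized as follows. Section 2 introduces the setting, and Section 3 states the results that we take from the literature. The main theorems are contained in Section 4, with two longer proofs deferred to the appendix. In Section 5 they are applied to the Pareto front. Section 6 gives examples, and Section 7 concludes.

## 2. Multiobjective Optimization and Reference Points

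Let $U$ be a real Hilbert space, $U_{ad}\subset U$ non-empty, closed and convex, and $k\ge2$. We consider the minimization of $J=(J_1,\dots,J_k):U_{ad}\to\mathbb R^k$. The following assumption is in force throughout.

**1 Assumption.** *Each $J_i$ is convex, continuous and bounded from below. If $U_{ad}$ is unbounded, then $J_i(u)\to\infty$ as $\|u\|_U\to\infty$.*

**2.1 Notation.** Inequalities between vectors are understood componentwise. The Euclidean norm is $\|\cdot\|$, and $B(z,\rho)$ is the open ball. We write $\mathbf 1=(1,\dots,1)$ and $\Delta_k=\{\alpha\ge0\mid\langle\mathbf 1,\alpha\rangle=1\}$. The set $\partial\Delta_k$ consists of the weights with a zero entry. For $S\subset\{1,\dots,k\}$ let $z_S=(z_i)_{i\in S}$ and $\mathbf 1_S=\sum_{i\in S}e_i$, and let $\Delta_S\subset\Delta_k$ be the set of weights supported in $S$.

The set $C:=J(U_{ad})+[0,\infty)^k$ is closed and convex, and every weighted sum attains its minimum on it [BV19, Theorem 3.1 and proof of Theorem 3.7]. Its boundary $\partial C$ is a continuous graph over $\mathbf 1^\perp$.

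**2.2 Definition.** (i) The **Pareto front** $\mathcal J_{opt}$ is the set of minimal elements of $C$. The set of **weights** of $y\in C$ is
$$\mathcal A(y):=\{\alpha\in\Delta_k\mid\langle\alpha,y'-y\rangle\ge0\text{ for all }y'\in C\}.$$
It is compact and convex, and it is non-empty exactly for $y\in\partial C$.

(ii) Let $y_i^{id}:=\inf J_i$, fix $\tilde d>0$ in $\mathbb R^k$ and put $\tilde y^{id}:=y^{id}-\tilde d$. Then $D$ is the boundary of $\tilde y^{id}+[0,\infty)^k$. It is homeomorphic to $\mathbb R^{k-1}$.

(iii) Let $P$ be the Euclidean projection onto $C$, and set
$$r(z):=P(z)-z,\qquad g(z):=\tfrac12\|r(z)\|^2,\qquad S(z):=\{i\mid r_i(z)=0\}.$$

(iv) The set of **Pareto admissible reference points** is $\mathcal Z=\mathcal Z_{opt}:=P^{-1}(\mathcal J_{opt})$. We also use the open set $\mathcal Z^>:=\{z\mid r(z)>0\}$.

The next facts are standard or essentially contained in [BV19].

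**2.3 Lemma.** *(i) The function $g$ is convex and continuously differentiable with $\nabla g=-r\le0$. For all $z,w\in\mathbb R^k$,*
$$\|r(w)-r(z)\|^2\le\langle r(w)-r(z),z-w\rangle, \tag{1}$$
$$z\ge y^{id}-\sqrt{2g(z)}\,\mathbf 1. \tag{2}$$

*(ii) If $e\ge0$ is supported in $S(z)$, then $r(z+e)=r(z)$. If also $e\ne0$, then $z+e\notin\mathcal Z$.*

*(iii) Let $H:=r/\|r\|_1$ on $D$. Then $(P,H)$ is a homeomorphism from $D$ onto $\{(y,\alpha)\mid y\in\partial C,\ \alpha\in\mathcal A(y)\}$. The map $P:D\to\partial C$ is surjective and proper, i.e., preimages of compact sets are compact.*

*Proof.* A point $y\in C$ equals $P(z)$ if and only if $\langle y-z,y'-y\rangle\ge0$ for all $y'\in C$. This gives $r\ge0$ and (1). The convexity and the gradient of the squared distance are well known, and (2) follows from $P(z)\ge y^{id}$.

In (ii) the same criterion yields $P(z+e)=P(z)+e$, which is not minimal if $e\ne0$. In (iii) it shows that the continuous map $(y,\alpha)\mapsto y-t\alpha$, with $1/t=\max_i\alpha_i/(y_i-\tilde y_i^{id})$, is the inverse of $(P,H)$. Properness follows from $\tilde y^{id}\le z\le P(z)$ on $D$. □

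**2.4 Remark.** Fix $u^0\in U_{ad}$. Every Pareto optimal $u$ satisfies $J_i(u)\le J_i(u^0)$ for some $i$, so the Pareto set is bounded. If $J$ is bounded on bounded sets, for instance if $\dim U<\infty$, the front is therefore compact as soon as it is closed.

## 3. Topological Tools

Manifolds are topological, separable and metrizable. They have no boundary unless one is mentioned.

**3.1 Definition.** (i) A non-empty compact subset of a manifold is **cell-like** if its inclusion into each of its neighbourhoods is null-homotopic. In particular, contractible compact sets are cell-like.

(ii) Let $\Sigma$ be a closed subset of an $n$-manifold. It is **locally flat** if each of its points has an open neighbourhood $W$ with $(W,W\cap\Sigma)\cong(\mathbb R^n,\mathbb R^{n-1})$. It is **1-LCC** if every neighbourhood $W$ of a point of $\Sigma$ contains a neighbourhood $W'$ of that point such that all loops in $W'\setminus\Sigma$ are null-homotopic in $W\setminus\Sigma$.

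**3.2 Theorem.** *(i) Let $f:L\to O$ be a proper continuous surjection with cell-like fibres between metric manifolds of the same dimension. For every continuous $\varepsilon:L\to(0,\infty)$ there is a homeomorphism $h:L\to O$ with $\operatorname{dist}(h(w),f(w))<\varepsilon(w)$ for all $w$.*

*(ii) An $(n-1)$-manifold that is a closed 1-LCC subset of an $n$-manifold is locally flat.*

*(iii) Every locally flat $(n-1)$-sphere in $\mathbb R^n$ is mapped onto the unit sphere by a homeomorphism of $\mathbb R^n$.*

*(iv) If the set of minimal elements of a closed convex subset of $\mathbb R^k$ is non-empty and compact, then it is a retract of a compact convex set.*

*Proof.* Part (i) is the cell-like approximation theorem [Sie72]. Dimension four is treated in [Qui82]. In dimension three (see also [Arm71]) the additional hypothesis on fake cubes is removed by the Poincaré conjecture [MT07]. Part (ii) is classical for $n\le2$. It is proved in [Bin61] for $n=3$, in [FQ90, Section 9.3] for $n=4$, and in [Cer73, Dav73] for $n\ge5$. Part (iii) is the generalized Schoenflies theorem [Bro60, Bro62], and (iv) is proved in [Pel72]. □

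We use (i) in the following standard form.

**3.3 Lemma.** *Let $f:L\to O$ be a proper continuous surjection of metric spaces, and let $A\subset O$ be closed and non-empty. Suppose that the fibres over $A$ are points, that $f^{-1}(O\setminus A)$ and $O\setminus A$ are (possibly empty) manifolds of the same dimension, and that the fibres over $O\setminus A$ are cell-like. Then there is a homeomorphism $h:L\to O$ that equals $f$ on $f^{-1}(A)$.*

*Proof.* Apply Theorem 3.2 (i) over $O\setminus A$ with $\varepsilon(w)=\frac12\operatorname{dist}(f(w),A)$, and extend the result by $f$ to a bijection $h$. For $a\in A$ and $w\in L$,
$$\tfrac12\operatorname{dist}(f(w),a)\le\operatorname{dist}(h(w),a)\le\tfrac32\operatorname{dist}(f(w),a).$$
Thus $h(w^\nu)\to a$ if and only if $f(w^\nu)\to a$. By properness this is equivalent to $w^\nu\to f^{-1}(a)$. Hence $h$ and $h^{-1}$ are continuous. □

## 4. Topological Type of the Set of Pareto Admissible Reference Points

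We treat $M=\mathbb R^k$ and $M=D$ simultaneously, and write
$$n:=\dim M,\qquad\Sigma_M:=(\mathcal Z\setminus\mathcal Z^>)\cap M.$$
In the notation of [BV19], $\Sigma_D$ is the set $G^D_{opt}(\partial\Delta_k)$ computed from the subproblems.

The starting point is that a reference point is Pareto admissible exactly if every lowering of it increases the distance to $C$.

**4.1 Lemma.** *The set $T(z):=\{w\le z\mid g(w)\le g(z)\}$ is compact and convex, and $g$ is constant on it. We have $z\in\mathcal Z$ if and only if $T(z)=\{z\}$. In particular, $\mathcal Z^>\subset\mathcal Z$.*

*Proof.* The first sentence follows from Lemma 2.3 (i). Let $e\ge0$, $e\ne0$. If $P(z)-e\in C$, then $g(z-e)\le g(z)$. Conversely, if $g(z-e)\le g(z)$, then $P(z-e)+e\in C$ is at least as close to $z$ as $P(z)$. It therefore equals $P(z)$, which is then not minimal. Finally, $r(z)>0$ implies $g(z-e)\ge g(z)+\langle r(z),e\rangle>g(z)$. □

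**4.2 Lemma.** *Let $K\subset\mathcal Z$ be compact. There is a nondecreasing function $\delta$ on $(0,\infty)$ with $0<\delta(\rho)\le\rho$ such that, for all $z\in K$ and $w\in\mathbb R^k$,*
$$w\le z+\delta(\rho)\mathbf 1\quad\text{and}\quad g(w)\le g(z)+\delta(\rho)\qquad\Longrightarrow\qquad\|w-z\|<\rho.$$

*Proof.* Fix $\rho$ and suppose that no positive $\delta$ works. By (2), the violating pairs for $\delta\to0$ have a limit point $(z,w)$. It satisfies $z\in K$, $w\in T(z)$ and $\|w-z\|\ge\rho$, contrary to Lemma 4.1. Now let $\delta(\rho)$ be half the supremum of the valid values in $(0,\rho]$. □

The next construction is a continuous version of the perturbation argument behind the density theorem of [ABB53].

**4.3 Lemma.** *Let $q(z):=\sum_i\log(1+\exp z_i)$ and $0<\eta\le\min_i\tilde d_i$. There is a continuous map $R_\eta:\mathbb R^k\to\mathcal Z^>$ with $R_\eta(D)\subset D$ such that*
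$$R_\eta(z)\le z,\qquad g(R_\eta(z))\le g(z)+\eta q(z),\qquad R_\eta(z)=z\ \text{ if }r(z)\ge\eta\mathbf 1.$$
*Consequently, $\mathcal Z^>\cap M$ is dense in $\mathcal Z\cap M$.*

*Proof.* Let $w=R_\eta(z)$ minimize the strictly convex function $g+\eta q$ on $\{w\le z\}$. By (2) and $q\ge0$, the minimizer exists, is locally bounded in $z$ and satisfies both inequalities. If $z^\nu\to z$, comparison with $w+z^\nu-z$ shows that every limit point of $R_\eta(z^\nu)$ is a minimizer for $z$. Hence $R_\eta$ is continuous.

The optimality conditions read $r_i(w)\ge\eta\,\partial_iq(w)$, with equality if $w_i<z_i$. Since $0<\partial_iq<1$, we obtain $w\in\mathcal Z^>$, and $w=z$ if $r(z)\ge\eta\mathbf 1$. If $w_i<z_i$, then $w_i=P_i(w)-r_i(w)>y_i^{id}-\eta\ge\tilde y_i^{id}$. For $z\in D$ this gives $\tilde y^{id}\le w\le z$, so $w\in D$. Finally, for $z\in\mathcal Z$, Lemma 4.2 yields $R_\eta(z)\to z$ as $\eta\to0$. □

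We first settle the case of a front that is not closed.

**4.4 Theorem.** *If $\mathcal Z\cap M$ is locally compact, then $\mathcal J_{opt}$ is closed.*

*Proof.* If $\mathcal Z\cap D$ is locally compact, so is its proper image $\mathcal J_{opt}$. The locally compact subsets of $\mathbb R^k$ are the intersections of an open and a closed set, so $\mathcal Z=P^{-1}(\mathcal J_{opt})$ is locally compact as well. For both choices of $M$, the set $E:=\overline{\mathcal Z}\setminus\mathcal Z$ is therefore closed. Since $\mathcal J_{opt}=\mathcal Z\cap C$, it suffices to show $E=\emptyset$.

Suppose $w^0\in E$, and let $w$ minimize $\langle\mathbf 1,\cdot\rangle$ on $T(w^0)\cap E$. Then $T(w)\cap E=\{w\}$. The sets
$$O_\varepsilon:=\{z<w+\varepsilon\mathbf 1\mid g(z)<g(w)+\varepsilon\},\qquad\varepsilon>0,$$
are open, convex and bounded. For small $\eta$, the map $R_\eta$ turns the segment between two given points of $O_\varepsilon\cap\mathcal Z^>$ into a path in this set with the same end points. The closures of the sets $O_\varepsilon\cap\mathcal Z^>$ are thus nested, compact and connected. By density their intersection is $T(w)\cap\overline{\mathcal Z}$, which is therefore connected.

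This set contains $w$. It also contains a minimizer of $\langle\mathbf 1,\cdot\rangle$ on $T(w)$, which lies in $\mathcal Z$ by Lemma 4.1. Hence $w$ is not isolated in it, and there are $z^\nu\in T(w)\cap\mathcal Z$ with $z^\nu\to w$.

Let $I\ne\emptyset$ be the set of coordinates that are not constant on $T(w)$. By convexity some $v\in T(w)$ has $v_i<w_i$ for all $i\in I$. For large $\nu$ it follows that $v\in T(z^\nu)\setminus\{z^\nu\}$, contradicting Lemma 4.1. □

If the front is closed, then $\mathcal Z$ is closed. By Lemmas 2.3 (ii) and 4.3, $\Sigma_M$ is then the common boundary in $M$ of the open sets $\mathcal Z^>\cap M$ and $M\setminus\mathcal Z$. The next two theorems describe this boundary. Their proofs are given in the appendix.

**4.5 Theorem.** *Let $\mathcal J_{opt}$ be closed and $z^*\in\Sigma_M$. Every neighbourhood $W$ of $z^*$ in $M$ contains a neighbourhood $W'$ of $z^*$ such that*

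*(i) every compact subset of $W'\cap\mathcal Z^>$ contracts to a point in $W\cap\mathcal Z^>$,*

*(ii) the set $W'\setminus\mathcal Z$ contracts to a point in $W\setminus\mathcal Z$.*

**4.6 Theorem.** *If $\mathcal J_{opt}$ is closed, then $\Sigma_M$ is an $(n-1)$-manifold.*

We can now prove the main results.

**4.7 Theorem.** *Let Assumption 1 hold and let $M=\mathbb R^k$ or $M=D$. The following statements are equivalent.*

*(i) The Pareto front is closed.*

*(ii) The set $\mathcal Z_{opt}\cap M$ is an $n$-manifold with boundary $\Sigma_M$, and this boundary is closed and locally flat in $M$.*

*(iii) The set $\mathcal Z_{opt}\cap M$ is locally compact.*

*Proof.* Assume (i). A loop in $M\setminus\Sigma_M$ lies either in $\mathcal Z^>$ or in $M\setminus\mathcal Z$, so $\Sigma_M$ is 1-LCC by Theorem 4.5. By Theorems 4.6 and 3.2 (ii) it is locally flat. In a flattening chart each open half-space lies in one of the sets $\mathcal Z^>$ and $M\setminus\mathcal Z$. Both occur, since $\Sigma_M$ is their common boundary. This proves (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 4.4. □

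**4.8 Theorem.** *Let Assumption 1 hold. The following statements are equivalent.*

*(i) The Pareto front is compact.*

*(ii) There is a homeomorphism $D\to\mathbb R^{k-1}$ that maps $\mathcal Z_{opt}\cap D$ onto the closed unit ball and $\Sigma_D$ onto the unit sphere.*

*(iii) The set $\mathcal Z_{opt}\cap D$ is homeomorphic to $\Delta_k$.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) because $P(\mathcal Z\cap D)=\mathcal J_{opt}$.

Assume (i). Then $\mathcal Z\cap D$ is compact by Lemma 2.3 (iii), and $\Sigma_D$ is a compact, locally flat $(k-2)$-manifold by Theorem 4.7. Consider $H:\Sigma_D\to\partial\Delta_k$. Its fibre over $\alpha$ is homeomorphic to $\mathcal J_{opt}\cap C_\alpha$, where $C_\alpha\ne\emptyset$ is the closed convex set of minimizers of $\langle\alpha,\cdot\rangle$ on $C$.

A point of $C$ below a point of $C_\alpha$ lies in $C_\alpha$. Hence $\mathcal J_{opt}\cap C_\alpha$ is the set of minimal elements of $C_\alpha$. It is compact, and it is non-empty because $\langle\mathbf 1,\cdot\rangle$ attains its minimum on $C_\alpha$. By Theorem 3.2 (iv) it is contractible. Theorem 3.2 (i) now shows that $\Sigma_D$ is homeomorphic to the sphere $\partial\Delta_k$.

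By Theorem 3.2 (iii), a homeomorphism $D\to\mathbb R^{k-1}$ maps $\Sigma_D$ onto the unit sphere. The set $\mathcal Z^>\cap D$ is non-empty, relatively compact in $D$, and both open and closed in $D\setminus\Sigma_D$. It is therefore mapped onto the open unit ball. □

## 5. Hierarchical Description of the Pareto Front

By Theorem 4.8, a compact front is the image of a ball under $P$. The fibre over $y$ is a copy of the convex set $\mathcal A(y)$, and it meets the boundary sphere in a copy of $\mathcal A(y)\cap\partial\Delta_k$. This intersection is described by the subproblems.

**5.1 Definition.** The **subproblem complex** of $y\in\mathcal J_{opt}$ is the simplicial complex
$$\mathcal K(y):=\{\emptyset\ne S\subset\{1,\dots,k\}\mid\alpha_S=0\text{ for some }\alpha\in\mathcal A(y)\}.$$

By [BV19, Theorem 3.5], $S\in\mathcal K(y)$ means that $y$ remains weakly Pareto optimal when the cost functions with indices in $S$ are omitted.

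**5.2 Theorem.** *Let $\mathcal J_{opt}$ be compact, and suppose that every $y\in\mathcal J_{opt}$ with $\mathcal K(y)\ne\emptyset$ has only one weight. Then $\mathcal J_{opt}$ is homeomorphic to a closed $(k-1)$-ball, with boundary $\{y\in\mathcal J_{opt}\mid\mathcal K(y)\ne\emptyset\}$.*

*Proof.* The last set is $A:=P(\Sigma_D)$. By assumption the fibres of $P:\mathcal Z\cap D\to\mathcal J_{opt}$ over $A$ are points. The preimage of $\mathcal J_{opt}\setminus A$ is therefore the $(k-1)$-manifold $\mathcal Z^>\cap D$. The set
$$\mathcal J_{opt}\setminus A=\partial C\setminus P(D\setminus\mathcal Z^>)$$
is open in $\partial C$ by properness, so it is a $(k-1)$-manifold too. All fibres are contractible. The claim follows from Lemma 3.3 and Theorem 4.8. □

**5.3 Remark.** Suppose that $U_{ad}=U$, that the cost functions are differentiable, and that their gradients span a space of dimension $k-1$ at each Pareto optimal point. Then all weights are unique. Thus the rank condition of [HHI+20] makes a compact front a topological ball even without strong or strict convexity.

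If weights are not unique, the subproblems still determine the local homology of the front. We use integer coefficients and the convention that the reduced cohomology of the empty complex is $\mathbb Z$ in degree $-1$.

**5.4 Theorem.** *Let $\mathcal J_{opt}$ be compact. For all $y\in\mathcal J_{opt}$ and all $j$,*
$$H_j(\mathcal J_{opt},\mathcal J_{opt}\setminus\{y\})\cong\tilde H^{k-2-j}(\mathcal K(y)).$$
*In particular, the front can be a $(k-1)$-ball only if every non-empty $\mathcal K(y)$ is acyclic.*

*Proof.* Put $Z:=\mathcal Z\cap D$ and $F:=Z\cap P^{-1}(y)$. Both $Z$ and $\mathcal J_{opt}$ are Euclidean neighbourhood retracts, by Theorems 4.8 and 3.2 (iv). A proper surjection with contractible fibres between such spaces is a homotopy equivalence over every open set [Lac69]. Together with Alexander–Lefschetz duality in the ball $Z$ [Dol80, Section VIII.7], this gives
$$H_j(\mathcal J_{opt},\mathcal J_{opt}\setminus\{y\})\cong H_j(Z,Z\setminus F)\cong\check H^{k-1-j}(F,F\cap\Sigma_D).$$
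The last pair is homeomorphic to $(\mathcal A(y),\mathcal A(y)\cap\partial\Delta_k)$. Its first space is convex. Its second space is the union of the compact convex sets $\{\alpha\in\mathcal A(y)\mid\alpha_i=0\}$, whose nerve is $\mathcal K(y)$. The nerve theorem and the exact sequence of the pair yield the formula.

A non-empty $\mathcal K(y)$ has no reduced cohomology in degree $-1$, and a $(k-1)$-ball has local homology only in degree $k-1$. This proves the last statement. □

## 6. Examples

In both examples $k=3$, $U=\mathbb R^3$ and $J$ is the identity.

**6.1 Example** (a branching front). Let $U_{ad}$ be the convex hull of $0$, $a^1=(-1,1,1)$, $a^2=(1,-1,1)$ and $a^3=(1,1,-1)$. For $i\ne j$ the vector $a^i+a^j$ is nonnegative and nonzero, so a convex combination involving two of the $a^i$ is dominated. The segment $[0,a^i]$ minimizes $\langle\mathbf 1+e_i,\cdot\rangle$. Hence the front consists of three segments meeting at $0$. The complex $\mathcal K(0)$ consists of three points, in agreement with Theorem 5.4.

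By Theorem 4.8, $\mathcal Z\cap D$ is nevertheless a disc. It need not be star-shaped with respect to $\tilde y^{id}$. For $\tilde d=(1,1,16)$ we have $\tilde y^{id}=(-2,-2,-17)$, and $(-2,1,1)\in D$ projects to $a^1$. The segment between these two points contains $(-2,\frac12,-2)$, which projects to the dominated point $(0,\frac12,0)$.

**6.2 Example** (a non-rectifiable boundary). Let $\psi:[0,1]\to\mathbb R$ be continuous, of unbounded variation, positive on $(0,1)$ and zero at both ends. Let $U_{ad}$ be the convex hull of the curve $\gamma(s)=(s^2,(1-s)^2,\psi(s))$.

The weight $(1-s,s,0)$ has the unique minimizer $\gamma(s)$. The remaining weights in $\partial\Delta_3\setminus\{e_3\}$ have the unique minimizer $\gamma(0)$ or $\gamma(1)$. The minimizers for $e_3$ are the mutually incomparable points of $[\gamma(0),\gamma(1)]$. So the front equals the weak Pareto front and is compact.

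The circle $\Sigma_D$ contains an arc with third coordinate $\psi(s)$, and this arc has infinite length. The homeomorphism in Theorem 4.8 therefore cannot be chosen bi-Lipschitz in general.

Now add the point $\gamma(\frac12)-e_3$ before taking the convex hull. Then $\gamma(s)$ is Pareto optimal exactly for $s\ne\frac12$, which is the classical way in which closedness fails (cf. [ABB53]). By Theorem 4.7, $\mathcal Z\cap D$ is no longer a manifold with boundary.

## 7. Conclusion and Outlook

Under Assumption 1, the parameter domain of the Euclidean reference point method is a manifold with boundary exactly if the Pareto front is closed. It is a ball exactly if the front is compact, and the subproblems then supply its boundary sphere. Smoothness and strict convexity play no role. Two questions remain open.

- The proof is not constructive and relies on deep results about topological manifolds. An explicit homeomorphism would be useful for generating reference points.
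- Theorems 5.2 and 5.4 give a sufficient and a necessary condition for a compact front to be a $(k-1)$-ball. We do not know an exact criterion.

## Appendix A. Proofs of Section 4

Let $\mathcal J_{opt}$ be closed. Fix $z^*\in\Sigma_M$, put $S:=S(z^*)\ne\emptyset$, and let $I$ be the complement of $S$. For $i\in S$ we have $z_i^*=P_i(z^*)>\tilde y_i^{id}$. We can therefore choose a ball $B=B(z^*,\rho_0)$ with $\rho_0\le k^{-2}$ such that $r_i>0$ on $\overline B$ for all $i\in I$, and
$$M\cap B=(X\times\mathbb R^S)\cap B. \tag{A.1}$$
Here $X=\mathbb R^I$ if $M=\mathbb R^k$, and $X$ is the boundary of $\tilde y^{id}_I+[0,\infty)^I$ if $M=D$. In both cases $X$ is a manifold of dimension $n-|S|$.

Let $K:=\mathcal Z\cap\overline B$, let $\delta$ be given by Lemma 4.2 for this compact set, and let $\ell\ge1$ be a Lipschitz constant of $g$ on $\overline B$. On the open set $B\setminus\mathcal Z$ define
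$$\omega(z):=\int_0^{\operatorname{dist}(z,\mathcal Z)}\delta(s)\,ds,\qquad V_i(z):=\frac{(r_i(z)+\omega(z))^{-1}}{\sum_{j\in S}(r_j(z)+\omega(z))^{-1}}\quad(i\in S),$$
and $V_i:=0$ for $i\in I$.

The vector field $V$ is locally Lipschitz continuous. Its flow $\varphi_t$ fixes the coordinates in $I$ and strictly increases all coordinates in $S$. It preserves $M$ by (A.1), and $\varphi_t(w)\in w+t\Delta_S$ for $t\ge0$ as long as it exists.

Every point of $B\setminus\mathcal Z$ has $r_j=0$ for some $j\in S$. The denominator of $V_i$ is thus at least $1/\omega$, and
$$-\langle\nabla g,V\rangle=\langle r,V\rangle\le k\,\omega. \tag{A.2}$$

**A.1 Lemma.** *Let $z\in\mathcal Z$ with $\|z-z^*\|\le\rho_0/2$, and let $0<\rho\le\rho_0/4$. If $w\notin\mathcal Z$ and $\|w-z\|\le\delta(\rho)/(2\ell)$, then the backward orbit of $w$ stays in $B(z,\rho)$ and converges in finite time to a point of $\mathcal Z$. Moreover, no forward orbit converges to $z$.*

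*Proof.* Suppose that $w'=\varphi_{-s}(w)$ is the first point of the backward orbit at distance $\rho$ from $z$. Then $s=\|w-w'\|_1\le2k\rho$, and $\omega\le\delta(\rho)$ between $w$ and $w'$. By (A.2) and $2k^2\rho\le\frac12$,
$$g(w')\le g(w)+2k^2\rho\,\delta(\rho)\le g(z)+\delta(\rho).$$
Also $w'\le w\le z+\delta(\rho)\mathbf 1$. Lemma 4.2 gives $\|w'-z\|<\rho$, a contradiction.

The backward orbit therefore stays in $B(z,\rho)$ and exists for a time of at most $2k\rho$. It converges because its speed is bounded. Its limit lies in $B$, and by maximality of the orbit it lies in $\mathcal Z$.

If a forward orbit converged to $z$, the first statement would place its initial point in $B(z,\rho)$ for every small $\rho$. This is impossible. □

Put $t_0:=\delta(\rho_0/4)/(4\ell)$. By Lemma A.1, $\varphi_t(w)$ exists for all $w\in B(z^*,t_0)\setminus\mathcal Z$ and $0\le t\le t_0$.

**Proof of Theorem 4.5:**

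It suffices to find $W'$ for each statement separately.

(i) Choose $\rho$ with $M\cap B(z^*,\rho)\subset W$. Let $W'\subset W$ be a contractible neighbourhood of $z^*$ in $M$ on which $z\le z^*+\delta(\rho)\mathbf 1$ and $g(z)\le g(z^*)+\delta(\rho)/2$. Given a compact set $F\subset W'\cap\mathcal Z^>$, take $\eta\le\min_i\tilde d_i$ so small that $r\ge\eta\mathbf 1$ on $F$ and $\eta q\le\delta(\rho)/2$ on $W'$. By Lemmas 4.2 and 4.3, $R_\eta$ fixes $F$ and maps $W'$ into $W\cap\mathcal Z^>$. Composing a contraction of $W'$ with $R_\eta$ proves the claim.

(ii) Choose $0<t\le t_0$ with $M\cap B(z^*,2t)\subset W$. By Lemma 2.3 (ii), the compact set $z^*+t\Delta_S$ misses the closed set $\mathcal Z$. Hence there is a contractible neighbourhood $W'\subset B(z^*,t)$ of $z^*$ in $M$ with $W'+t\Delta_S\subset W\setminus\mathcal Z$. Fix $j\in S$. First move each $w\in W'\setminus\mathcal Z$ along the flow to $\varphi_t(w)\in w+t\Delta_S$. Then move it along a segment to $w+te_j$. Finally, contract $W'+te_j$ in itself. All three homotopies take place in $W\setminus\mathcal Z$. □

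**Proof of Theorem 4.6:**

We show by induction on $|S(z^*)|$ that $z^*$ has a neighbourhood in $\Sigma_M$ which is an $(n-1)$-manifold. So assume this for all $z\in\Sigma_M$ with $|S(z)|<|S|$. For $|S|=1$ there are no such points.

*Step 1: The landing map.* Consider the compact set
$$\Omega:=\{w\in M\setminus\mathcal Z^>\mid\|w-z^*\|\le2t_0\}.$$
For $w\in\Omega\cap\mathcal Z$ put $\lambda(w):=w$. For $w\in\Omega\setminus\mathcal Z$ let $\lambda(w)$ be the limit of the backward orbit. By Lemma A.1 with $z=z^*$ and $\rho=\rho_0/4$, this limit exists and has distance at most $\rho_0/4$ from $z^*$. It lies in $\Sigma_M$ because $\mathcal Z^>$ is open. The time needed to reach it is $\tau(w):=\langle\mathbf 1,w-\lambda(w)\rangle$.

The map $\lambda$ is continuous. At points of $\Omega\cap\mathcal Z$ this is Lemma A.1. For $w\notin\mathcal Z$ and small $\rho$, follow the backward orbit until its distance from $\lambda(w)$ is less than $\delta(\rho)/(2\ell)$. The orbits of nearby points come equally close, and by Lemma A.1 their limits have distance at most $\rho$ from $\lambda(w)$.

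*Step 2: A comparison hypersurface.* Put $\theta(w):=\frac1k\|r_S(w)\|_1$ and $K_S:=\{z\in K\mid r_S(z)=0\}$. We claim that
$$\max_{i\in S}(z_i-w_i)\ge\theta(w)\qquad\text{for }z\in K_S,\ w\in K\text{ with }z_I=w_I. \tag{A.3}$$
If $r_S(w)=0$, a negative maximum would imply $w\notin\mathcal Z$ by Lemma 2.3 (ii). Otherwise (1) gives
$$\tfrac1k\|r_S(w)\|_1^2\le\|r(w)-r(z)\|^2\le\langle r_S(w),z_S-w_S\rangle\le\|r_S(w)\|_1\max_{i\in S}(z_i-w_i),$$
and (A.3) follows.

For $s\ge0$ define
$$\kappa_0(s):=\max\Big\{\theta(w)-\max_{i\in S}(z_i-w_i)\ \Big|\ z\in K_S,\ w\in K,\ \|z_I-w_I\|\le s\Big\}.$$
This function is nondecreasing and bounded, and the choice $z=w=z^*$ shows that it is nonnegative. By (A.3) and compactness, $\kappa_0(s)\to0=\kappa_0(0)$ as $s\to0$. Hence $\kappa(s):=\int_1^2\kappa_0(su)\,du$ is continuous, with $\kappa\ge\kappa_0$ and $\kappa(0)=0$. Set
$$b(z):=\min_{w\in K}\Big\{\max_{i\in S}(z_i-w_i)-\theta(w)+\kappa(\|z_I-w_I\|)\Big\}.$$

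The function $b$ is continuous and nondecreasing in $z_S$, and $b(z+t\mathbf 1_S)=b(z)+t$. In particular, it increases strictly along orbits. Taking $w=z$ gives $b\le-\theta$ on $K$, and $\kappa\ge\kappa_0$ gives $b\ge0$ on $K_S$. Thus
$$b=0\ \text{ on }K_S,\qquad b<0\ \text{ on }K\setminus K_S. \tag{A.4}$$
The set $\Gamma:=\{z\in X\times\mathbb R^S\mid b(z)=0\}$ is a continuous graph in direction $\mathbf 1_S$, and hence an $(n-1)$-manifold. By (A.1) and (A.4), its compact part $\Gamma_0:=\{w\in\Gamma\mid\|w-z^*\|\le2t_0\}$ is contained in $\Omega$.

*Step 3: Orbits starting near $z^*$ pass $\Gamma$.* By Lemma 2.3 (ii), the compact set $Q:=\bigcup_{t_0/2\le t\le t_0}(z^*+t\Delta_S)$ misses $\mathcal Z$, and $r_S=0$ on $Q$. For $i\in S$ we thus have $V_i=1/|S|$ on $Q$, and $V_i\ge1/(2k)$ near $Q$.

For $t_0/2\le t\le t_0$, the point $\varphi_t(w)$ lies in $Q+w-z^*$. So $b(\varphi_{t_0}(w))\ge b(w)+t_0/(4k)$ if $w\notin\mathcal Z$ is close to $z^*$. Since $b(z^*)=0$, there is an open neighbourhood $W_0\subset B(z^*,t_0)$ of $z^*$ in $M$ with
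$$b(\varphi_{t_0}(w))>0\qquad\text{for all }w\in W_0\setminus\mathcal Z. \tag{A.5}$$
If in addition $b(w)<0$, the forward orbit of $w$ meets $\Gamma$ in exactly one point $\mu(w)$, and $\mu(w)\in\Gamma_0$. The map $\mu$ is continuous, because the crossing time is the zero of a jointly continuous function that is strictly increasing in time. Moreover, $\lambda(\mu(w))=\lambda(w)$.

*Step 4: A proper map onto the boundary.* Put
$$O:=\Sigma_M\cap W_0,\qquad A:=O\cap K_S,\qquad L:=\Gamma_0\cap\lambda^{-1}(O),\qquad f:=\lambda|_L.$$
The map $f:L\to O$ is proper because $\Gamma_0$ is compact.

Let $w\in L\setminus\mathcal Z$. The points of its backward orbit near $\lambda(w)$ lie in $W_0$, so (A.5) and $b(w)=0$ imply $\tau(w)\le t_0$. It follows that $L\subset B(z^*,2t_0)$. Hence $L$ is open in $\Gamma$ and is an $(n-1)$-manifold.

For $z\in A$ we have $f^{-1}(z)=\{z\}$. Indeed, $b(z)=0$, and $b$ is positive on every orbit whose backward limit is $z$.

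For $z\in O\setminus A$ we have $b(z)<0$ by (A.4). Choose $w^\nu\in M\setminus\mathcal Z$ with $w^\nu\to z$. For large $\nu$ the point $\mu(w^\nu)$ is defined, and $\lambda(\mu(w^\nu))=\lambda(w^\nu)\to z$. Any limit point of $\mu(w^\nu)$ in $\Gamma_0$ therefore lies in $f^{-1}(z)$. So $f$ is surjective.

*Step 5: The remaining fibres are cell-like.* Let $z\in O\setminus A$, and let $N$ be a neighbourhood of $F:=f^{-1}(z)$ in $L$. By properness there is a neighbourhood $O'$ of $z$ in $O$ with $f^{-1}(O')\subset N$. Choose a neighbourhood $W\subset W_0$ of $z$ in $M$ such that $b<0$ on $W$ and $\lambda(W\setminus\mathcal Z)\subset O'$. Then $\mu(W\setminus\mathcal Z)\subset N$. Let $W'$ be given by Theorem 4.5 (ii), applied at the point $z$.

The continuous function $\tau$ is positive on the compact set $F$. For small $\varepsilon>0$, the map
$$\sigma(w):=\varphi_{\varepsilon-\tau(w)}(w)$$
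is therefore defined and continuous on $F$. It satisfies $\|\sigma(w)-z\|\le\varepsilon$, so for small $\varepsilon$ it takes values in $W'\setminus\mathcal Z$. Hence $\sigma$ is null-homotopic in $W\setminus\mathcal Z$. The composition $\mu\circ\sigma$ is the inclusion of $F$ into $N$, which is thus null-homotopic.

*Step 6: Conclusion.* The set $A$ is closed in $O$ and contains $z^*$. Every $z\in O\setminus A$ has $S(z)\subsetneq S$, so $O\setminus A$ is an $(n-1)$-manifold by the induction hypothesis. By Steps 4 and 5, Lemma 3.3 applies to $f$. Hence $O$ is homeomorphic to the $(n-1)$-manifold $L$. □
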